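# Pruning Along Flat Valleys: Gaussian Volume Controls the Width of Spectrally Bounded Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional pruning rests on the premise that a flat valley of the training loss leads to a sparse network. We prove a quantitative form of this premise, with flatness measured by Gaussian volume. We consider fully connected, bias-free networks with $L$ hidden layers of width $m$, input dimension at most $m$, a fixed number of outputs, 1-Lipschitz activations vanishing at zero, and spectral norms at most $B$. Errors are measured in root mean square under any normalized input distribution, relative to $B^L$ times the norm of the output layer.

If a set of such networks has Gaussian volume $e^{-K}$, then all but an exponentially small fraction of it can be moved continuously, with error at most $\epsilon$ throughout, to networks with $O((L/\epsilon)^4(1+K/m))$ neurons per layer. The path is explicit and uses neither labels nor gradients. Consequently, with high probability over a Gaussian initialization, every such network within Frobenius distance $BR$ of it can be pruned to $O((L/\epsilon)^6(1+R^2))$ neurons per layer, whichever algorithm trained it. This number does not depend on the width, the input dimension or the sample size. A ReLU example shows that any smaller exponent of $K/m$ or of $R$ fails at some fixed accuracy.

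## 1 Introduction

Most weights of a trained deep network can often be removed at little cost. Simply deleting them usually raises the loss, and a further round of training is then needed. An old alternative is to adjust the surviving weights as the others are removed [10].

Chao, Wang, Xing and Cheng [4] gave this idea a geometric form. Stochastic gradient descent (SGD) tends to stop in a flat valley of the loss, and their *directional pruning* moves along the flat directions toward a sparse point. In their experiments, networks with about 90% zeros are joined to the dense SGD solution by curves of low loss. Their theorem identifies the direction of motion in a limit where the pruning threshold tends to zero. It does not say how much sparsity the valley offers.

This paper asks whether a flat valley must lead to a small network, and how small that network can be.

### 1.1 Pruning along a valley

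A network $w=(W,A)$ consists of hidden matrices $W=(W_1,\dots,W_L)$ and an output matrix $A\in\mathbb R^{q\times m}$. Here $W_1\in\mathbb R^{m\times n}$, and the other $W_l$ are $m\times m$. It computes
$$h_0=x,\qquad h_l=\sigma_l(W_lh_{l-1}),\qquad f_w(x)=Ah_L .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|W\|_F^2=\sum_l\|W_l\|_F^2$. For an input distribution $\nu$, let $\|g\|_\nu^2=\int|g|^2d\nu$. Set
$$\mathcal W_B=\{W:\|W_l\|\le B\text{ for all }l\}.$$
A network has *width $k$* if, in each hidden layer, all but at most $k$ neurons have zero incoming and outgoing weights.

**Definition 1.1.** A network $w=(W,A)$ with $W\in\mathcal W_B$ is *$(k,\epsilon)$-prunable* if there is a continuous path $w(s)$ from $w$ to a network of width $k$ with
$$\sup_s\|f_{w(s)}-f_w\|_\nu\le\epsilon\,B^L\|A\|_F .$$

Every Lipschitz loss stays nearly constant on such a path, so its endpoint needs no retraining.

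We measure flatness by volume, in the tradition of [11, 7]. Let $\mathsf P_\tau$ be the law under which all entries of $W$ are independent $N(0,\tau^2/m)$. The *volume* of a Borel set $\mathcal V$ of networks is
$$\mathsf P_\tau\{W:(W,A)\in\mathcal V\text{ for some }A\}.$$

**Remark 1.2 (Differences from earlier compression theorems).** Existing guarantees assume noise stability [2], decaying spectra of the activations [16], or small stable ranks $\|W_l\|_F^2/\|W_l\|^2$. The closest is due to Shamir [14]. He compresses each layer to a width proportional, up to logarithms, to the stable rank of the next matrix, with better dependence on accuracy and depth than ours. He notes that the proof does not readily extend to distances from a nonzero reference matrix. A square Gaussian matrix has stable rank of order $m$, and so does any perturbation of it with bounded Frobenius norm. Bounds of this type therefore remain of order $m$ in our setting.

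Wang, Wang and Ziyin [19] obtain uniform approximation for analytic activations, at a width $O(\log^n(1/\epsilon))$ that grows rapidly with the input dimension. Shevchenko and Mondelli [15] prove dropout stability by following the SGD dynamics in a mean-field scaling. The picture of a trained matrix as structure plus Gaussian noise appears in [3, 9], as a model or a sufficient condition. We derive the part of this picture that pruning needs from volume alone.

### 1.2 Contributions

The following results hold for spectrally bounded networks under (A1)–(A3) of Section 3, with the relative error of Definition 1.1. In this summary $L$, $q$ and $\epsilon$ are fixed.

Our main result, Theorem 3.1, shows that the networks which cannot be pruned to width $k$ have volume at most $e^{-ckm}$, once $k$ exceeds a constant. Thus, for $K\ge m$, a valley of volume $e^{-K}$ can be pruned to a fraction $O(K/m^2)$ of its neurons. No convexity, smoothness or spectral decay is assumed.

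Theorem 3.2 treats all networks within distance $BR$ of a Gaussian initialization at once, and gives width $O(1+R^2)$. For inputs with bounded coordinates, only $O(1+R^4)$ weights remain in the whole network.

Theorem 4.2 shows that these exponents for the width are optimal. For every $\delta>0$ there is a fixed accuracy at which order $(K/m)^{1-\delta}$, respectively $R^{2-2\delta}$, neurons can be necessary.

## 2 The pruning algorithm

Split the input of a layer into its leading $r$ principal components and a remainder. The remainder cannot be discarded. For example, on isotropic high-dimensional data it carries almost all of $|x|$, which a random ReLU layer can compute.

In a flat valley, however, the weights acting on the remainder behave like fresh Gaussian noise. Only the *length* of the remainder then matters. A few neurons suffice to estimate this length together with the $r$ principal components.

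For a probability vector $p$, a *$k$-sample from $p$* is the diagonal matrix
$$D=\frac1k\sum_{j=1}^k\frac{e_{I_j}e_{I_j}^\top}{p_{I_j}},\qquad I_1,\dots,I_k\ \text{i.i.d. with law }p .$$

**Algorithm 1** (input $w$ and $\nu$; parameters $k,r,\tau,B$).

1. For $l=1,\dots,L$:

   (a) Let $u_l(x)$ be the input of layer $l$ in the current network. Let $\Pi_l$ project onto $r$ leading eigenvectors of $\int u_lu_l^\top d\nu$, with ties broken measurably. If $n\le r$, take $\Pi_1=I$. Write $\Pi_l^\perp=I-\Pi_l$.

   (b) Set $D_1=I$. For $l\ge2$, let $D_l$ be a $k$-sample from
   $$p_i\ \propto\ (\Pi_l)_{ii}+B^{-2}|e_i^\top W_{l-1}\Pi_{l-1}|^2+r/m ,$$
   where $W_{l-1}$ is the original matrix.

   (c) Draw $G_l$ of the same shape as $W_l$, with independent $N(0,\tau^2/m)$ entries. Put
   $$\widetilde W_l=W_l\Pi_lD_l+G_lD_l^{1/2}(I-\Pi_lD_l).$$

   (d) Move layer $l$ from $W_l$ to $\widetilde W_l$ along
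   $$W_l(\theta)=W_l\Pi_l+\cos\theta\;W_l\Pi_l^\perp+\sin\theta\,(\widetilde W_l-W_l\Pi_l),\qquad 0\le\theta\le\pi/2. \tag{1}$$

2. Let $D_{L+1}$ be a $k$-sample from $p_i\propto|Ae_i|^2$ (any $p$ if $A=0$). Move $A$ linearly to $AD_{L+1}$.

3. For each $l$, shrink to zero the rows of $\widetilde W_l$ outside the support of $D_{l+1}$.

The columns of $\widetilde W_l$ vanish outside the support of $D_l$. Hence step 3 changes only neurons with no outgoing weights, and the endpoint has width $k$. The arc (1) is curved because a straight line would reduce the variance of the noise.

**Remark 2.1 (Pruning the inputs).** Suppose that $\max_i|x_i|\le n^{-1/2}$ for $\nu$-almost every $x$, as for rescaled images. Then we may instead let $D_1$ be a $k$-sample from $p_i\propto(\Pi_1)_{ii}+r/n$. Theorems 3.1 and 3.2 also hold for this variant, whose endpoint has at most $Lk^2+qk$ nonzero weights.

## 3 Theoretical analysis

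We use three assumptions.

- **(A1)** Each $\sigma_l$ acts coordinatewise, is 1-Lipschitz, and vanishes at zero.
- **(A2)** $n\le m$, and $\nu$ is a fixed probability measure on $\mathbb R^n$ with $\int|x|^2d\nu\le1$.
- **(A3)** $0<\tau\le B$ and $0<\epsilon\le1$.

**Theorem 3.1.** Assume (A1)–(A3). Let $K\ge qm$, and let $k\le m$ be an integer with
$$k\ge C_0\Big(\frac L\epsilon\Big)^4\frac Km ,$$
where $C_0$ is an absolute constant. There is a Borel set $\mathcal U\subset\mathcal W_B$ with $\mathsf P_\tau(\mathcal U)\le e^{-K}$ such that $(W,A)$ is $(k,\epsilon)$-prunable for every $W\in\mathcal W_B\setminus\mathcal U$ and every $A$.

More precisely, for these networks the path of Algorithm 1 with $r=\lceil(120L/\epsilon)^2K/m\rceil$ satisfies
$$\mathbb E\sup_s\|f_{w(s)}-f_w\|_\nu\le\epsilon B^L\|A\|_F .$$

A set of such small volume is hard to reach from a random starting point. This gives a statement about training.

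**Theorem 3.2.** Assume (A1)–(A3). Let $R\ge0$, and let $k\le m$ be an integer with
$$k\ge C_1\Big(\frac L\epsilon\Big)^4\Big(q+\frac{L^2R^2}{\epsilon^2}\Big),$$
where $C_1$ is an absolute constant. With probability at least $1-e^{-m}$ over $W^0\sim\mathsf P_\tau$, every network $(W,A)$ with
$$W\in\mathcal W_B,\qquad\|W-W^0\|_F\le BR$$
is $(k,\epsilon)$-prunable.

The network may depend on $W^0$ and on the data in any way. The path consists of a small random perturbation followed by Algorithm 1. Both proofs are in Appendix B.

**Remark 3.3 (Condition (A2)).** The measure $\nu$ may be the empirical distribution of any training set chosen independently of $W^0$. It may also be the average of the training and population distributions. A single path then preserves both training and test predictions, with $\sqrt2\,\epsilon$ in place of $\epsilon$.

**Remark 3.4 (Gradient methods).** Gradient flow on a smooth nonnegative loss with initial value at most $\ell_0$ moves the parameters by at most $\varrho=\sqrt{T\ell_0}$ in time $T$. SGD with gradients clipped at norm $M$, and step sizes summing to $T$, moves them by at most $\varrho=MT$. In both cases we may take $B=3\tau+\varrho$, outside an event of probability $Le^{-m/2}$. For fixed depth, fixed $\tau$ and a bounded initial output layer, the width needed for a given absolute accuracy is therefore polynomial in $T$ and independent of $m$.

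**Remark 3.5 (The error scale).** Our normalization is that of the feature-learning regime [20]. There, hidden matrices move by order one in spectral norm, and outputs are comparable to $\|A\|_F$ at fixed depth. In the kernel scaling with a random output layer, outputs are only of order $m^{-1/2}\|A\|_F$, and our error bound is too coarse to be useful.

## 4 Consequences and optimality

### 4.1 Valleys of the loss

Let $\ell(w)=\mathbb E\,\mathcal L(f_w(X),Y)$, where $X\sim\nu$ and $\mathcal L$ is 1-Lipschitz in its first argument.

**Corollary 4.1.** Assume (A1)–(A3). Let $\mathcal V$ be a Borel set of networks with $W\in\mathcal W_B$, $B^L\|A\|_F\le\Lambda$ and $\ell\le\ell_0$. Suppose its volume is at least $e^{-K}$, and
$$C_0(L/\epsilon)^4(q+K/m)\le k\le m .$$
Outside a fraction $e^{-m}$ of its volume, every network in $\mathcal V$ is joined to a network of width $k$ within $\{\ell\le\ell_0+\Lambda\epsilon\}$. If $\mathcal L$ is convex in its first argument and $3k\le m$, all these networks lie in one path component of that set.

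*Proof.* Apply Theorem 3.1 with $K+qm$ in place of $K$.

For the last claim we use spare neurons, as in [12]. Given two networks of width $k$, choose $k$ neurons per layer that neither uses, and build a copy of the first network there. Transfer the output weights linearly to the copy and erase the original. Now build the second network, transfer the output weights to it, and erase the copy. The output is always a convex combination of the two given outputs. ∎

Volume also covers networks that are far from their initialization. Suppose $0\le\ell\le1$ and $B\ge3\tau$. Take the prior $\mathsf P_\tau(\cdot\mid\mathcal W_B)$ on $W$ and any independent prior on $A$, and form the Gibbs posterior with weight $e^{-N\ell}$, where $N$ is the sample size. Its hidden weights have density at most $2e^N$ with respect to $\mathsf P_\tau$. By Theorem 3.1, a posterior sample is prunable to width $O((L/\epsilon)^4(q+N/m))$ with probability at least $1-2e^{-m}$.

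### 4.2 The exponents cannot be lowered

**Theorem 4.2.** Take ReLU activations, $L=2$, $q=1$, $\tau=1$ and $B=4$. For every $\delta\in(0,1)$ there are $\epsilon,c,C>0$, depending only on $\delta$, with the following property. For all $d\ge C$ and $m\ge Cd$, there are a measure $\nu$ satisfying (A2), a unit vector $A$, and a Borel set $\mathcal H\subset\mathcal W_4$ such that:

1. No $(W,A)$ with $W\in\mathcal H$ is $(\lfloor cd^{1-\delta}\rfloor,\epsilon)$-prunable.
2. $\mathsf P_1(\mathcal H)\ge e^{-Cdm}$.
3. With probability at least $1-2e^{-m/2}$ over $W^0\sim\mathsf P_1$, some $W\in\mathcal H$ has $\|W-W^0\|_F^2\le Cd$.

The proof rules out approximation by any function of $\lfloor cd^{1-\delta}\rfloor$ linear forms of the input. Retraining or adding depth therefore does not help.

**Remark 4.3 (Hessian versus volume).** Every network in this theorem has back-propagated gradient of norm $O(|x|)$. Its Gauss–Newton matrix $\int\nabla f_w\nabla f_w^\top d\nu$ therefore has only $O(1/\lambda)$ eigenvalues above $\lambda$, out of more than $m^2$. The network also minimizes the squared loss for the labels it generates. Yet for $d\asymp m$ it needs order $m^{1-\delta}$ neurons. Having almost all eigenvalues near zero does not imply pruning to a width independent of $m$.

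## 5 Discussion and future work

For spectrally bounded fully connected networks, the premise of directional pruning holds once flatness is measured by Gaussian volume. The quantity $K/m$ bounds the width to which a valley can be pruned, and its exponent is optimal.

We have not shown that the gRDA optimizer used in [4] finds networks this small. Our constants are far too large for practical widths, and we do not claim that the powers of $L/\epsilon$ are sharp. For inputs with bounded coordinates, we do not know whether the bound $O(1+R^4)$ on the number of weights can be improved. Convolutional and residual architectures are also left open.

# Appendix

## A Preliminary results

We use three standard facts.

**(F1)** Let $\pi=N(0,s^2I)$ on a Euclidean space. Any law $Q$ has a coupling $(X,Y)$ with $\pi$ such that $\mathbb E|X-Y|^2\le2s^2\,\mathrm{KL}(Q\|\pi)$ [17]. Optimal couplings can be chosen measurably in a parameter [18, Corollary 5.22].

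**(F2)** If $G$ has at most $m$ rows and columns and independent $N(0,1/m)$ entries, then $\mathbb P(\|G\|>3)\le e^{-m/2}$ [5, Theorem II.13].

**(F3)** The unit sphere of $\mathbb R^a$ has a $1/2$-net of size at most $5^a$. The convex hull of this net contains the ball of radius $1/2$.

The next lemma is the rotation argument of Maurey and Pisier [13].

**Lemma A.1.** Let $F:\mathbb R^m\to\mathbb R^q$ have coordinates with Lipschitz constants $\lambda_j$, where $\sum_j\lambda_j^2\le1$. Let $X,Y$ be independent $N(0,s^2I)$ vectors, and put $\xi(\theta)=X\cos\theta+Y\sin\theta$. Then
$$\mathbb E\sup_{0\le\theta\le\pi/2}|F(\xi(\theta))-F(X)|^2\le(\pi s/2)^2 .$$

*Proof.* By mollification we may assume that $F$ is smooth. The supremum is at most
$$\frac\pi2\int_0^{\pi/2}\sum_j\langle\nabla F_j(\xi(\theta)),\xi'(\theta)\rangle^2d\theta .$$
For each $\theta$, the vector $\xi'(\theta)$ is $N(0,s^2I)$ and independent of $\xi(\theta)$. So the integrand has mean at most $s^2$. ∎

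The first estimate below is standard importance sampling [6]. Leverage scores and row norms are combined in a similar way in [14]. The second estimate controls the length of the remainder.

**Lemma A.2.** Let $r\ge1$ and $k\ge4r$. Let $\Pi$ be an orthogonal projection, and let $p$ be a positive probability vector with $\Pi_{ii}\le3rp_i$. Fix $u$, and suppose that $t=(I-\Pi)u$ satisfies
$$|t_i|\le H\sqrt{p_i}+v_i\quad\text{for all }i,\qquad H,v_i\ge0 .$$
For a $k$-sample $D$ from $p$, put
$$y=\Pi(D-I)u,\qquad\tilde t=D^{1/2}(u-\Pi Du),\qquad\Delta=\big||\tilde t|-|t|\big| .$$
Then
$$(\mathbb E|y|^2)^{1/2}\le\sqrt{3r/k}\,|u|,\qquad(\mathbb E\Delta^2)^{1/2}\le\frac H{\sqrt k}+2|v|+\sqrt{7r/k}\,|u| .$$

*Proof.* We have $y=k^{-1}\sum_jY_j$, where the vectors $Y_j=\Pi e_{I_j}u_{I_j}/p_{I_j}-\Pi u$ are independent and centered. Hence
$$\mathbb E|y|^2\le\frac1k\sum_i\frac{\Pi_{ii}u_i^2}{p_i}\le\frac{3r}k|u|^2 .$$

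Next, $\tilde t=D^{1/2}t-D^{1/2}y$. The vector $y'=y-Y_1/k$ is centered and independent of $I_1$. By symmetry among the samples,
$$\mathbb E|D^{1/2}y|^2=\mathbb E\frac{y_{I_1}^2}{p_{I_1}}=\mathbb E|y'|^2+\frac1{k^2}\sum_i\Big(\frac{\Pi_{ii}u_i}{p_i}-(\Pi u)_i\Big)^2 .$$
This is at most $\big(3r/k+(3r+1)^2/k^2\big)|u|^2\le(7r/k)|u|^2$.

Finally, write $t=t'+t''$ with $|t_i'|\le H\sqrt{p_i}$ and $|t_i''|\le v_i$. If $t'\ne0$, then
$$\mathbb E\big(|D^{1/2}t'|-|t'|\big)^2\le\frac{\mathrm{Var}(t'^\top Dt')}{|t'|^2}\le\frac1{k|t'|^2}\sum_i\frac{t_i'^4}{p_i}\le\frac{H^2}k .$$
The same bound is trivial if $t'=0$. Also $\mathbb E|D^{1/2}t''|^2=|t''|^2\le|v|^2$. The claim follows from
$$\Delta\le\big||D^{1/2}t'|-|t'|\big|+|D^{1/2}t''|+|t''|+|D^{1/2}y| .\qquad∎$$

## B Proofs of the theorems

### B.1 Proof of Theorem 3.1

Replace $W_l$ by $W_l/B$, $\tau$ by $\tau/B$, and $\sigma_l(z)$ by $B^{-l}\sigma_l(B^lz)$. This divides $h_l$ by $B^l$, preserves (A1), and commutes with the algorithm. We may therefore assume $B=1$ and $\tau\le1$.

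Take $C_0=2\cdot120^4$. Then $4r\le k\le m$, and
$$\frac1{\sqrt r}\le\sqrt{\frac K{mr}}\le\frac\epsilon{120L},\qquad\sqrt{\frac rk}\le\frac\epsilon{120L}. \tag{2}$$
In particular, $\alpha:=7\sqrt{r/k}+r^{-1/2}\le1/(2L)$.

Realize the randomness at layer $l$ by a seed $\omega_l$, consisting of $G_l$ and $k$ uniform variables. The seeds are independent of each other and of $W$. For a random function $X$ of the input, write $\|X\|_2=(\mathbb E\|X\|_\nu^2)^{1/2}$.

Define the following functions of $x$:
$$t_l=\Pi_l^\perp u_l,\qquad b_l=\Pi_lD_lu_l,\qquad\tilde t_l=D_l^{1/2}(u_l-b_l),$$
$$y_l=b_l-\Pi_lu_l,\qquad\Delta_l=\big||\tilde t_l|-|t_l|\big|,\qquad\rho_l=(|b_l|^2+|\tilde t_l|^2)^{1/2}.$$
Thus $u_{l+1}=\sigma_l(W_lb_l+G_l\tilde t_l)$. Put $\rho_0=1$.

**Step 1: The sampling errors are small.** We show that, for each fixed $W\in\mathcal W_1$,
$$\|u_l\|_2\le2\quad(l\le L+1),\qquad\|y_l\|_2+\|\Delta_l\|_2\le2\alpha\quad(l\le L). \tag{3}$$

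Averaging over $G_{l-1}$ and using (A1) gives $\|u_l\|_2\le\|\rho_{l-1}\|_2$ for $l\ge2$. For $l=1$ this inequality is (A2).

Fix $2\le l\le L$. Put $a_i=|e_i^\top W_{l-1}\Pi_{l-1}|$. Since $\sum_ia_i^2\le r$, the sampling probabilities satisfy
$$3rp_i\ge(\Pi_l)_{ii}+a_i^2+r/m .$$
Define
$$v_i=\Big(|(G_{l-1}\tilde t_{l-1})_i|-|\tilde t_{l-1}|\sqrt{r/m}\Big)_+ .$$
For a standard normal $g$, the inequality $(|g|-\sqrt r)_+\le g^2/(4\sqrt r)$ gives $\mathbb E(|g|-\sqrt r)_+^2\le3/(16r)$. Hence $2\|v\|_2\le r^{-1/2}\|\rho_{l-1}\|_2$.

By (A1) and Cauchy–Schwarz,
$$|t_{l,i}|\le a_i|b_{l-1}|+\sqrt{r/m}\,|\tilde t_{l-1}|+\sqrt{(\Pi_l)_{ii}}\,|u_l|+v_i\le H\sqrt{p_i}+v_i ,$$
where $H^2=3r(\rho_{l-1}^2+|u_l|^2)$. Apply Lemma A.2 conditionally on $x$ and the earlier seeds. Since $\sqrt3+\sqrt6+\sqrt7<7$, we obtain
$$\|y_l\|_2+\|\Delta_l\|_2\le\alpha\|\rho_{l-1}\|_2 . \tag{4}$$

For $l=1$ and $D_1=I$, the left side of (4) is zero. In the variant of Remark 2.1, we have $|t_{1,i}|\le n^{-1/2}+\sqrt{(\Pi_1)_{ii}}\,|x|$. So Lemma A.2 applies with $H^2=3r(1+|x|^2)$ and $v=0$, and again gives (4).

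The triangle inequality in $\mathbb R^2$ gives $\rho_l\le|u_l|+|y_l|+\Delta_l$. Therefore $\|\rho_l\|_2\le(1+\alpha)^l\le2$, which proves (3).

**Step 2: The weights on the remainder are nearly fresh noise.** Let $W$ now have any law $Q$ on $\mathcal W_1$ with $\mathrm{KL}(Q\|\mathsf P_\tau)\le3K$. The bounds (3) remain true after averaging over $W$.

Fix $l$, and let $\mathcal F$ be generated by
$$(W_j)_{j\ne l},\qquad(\omega_j)_{j<l},\qquad W_l\Pi_l .$$
The function $u_l$, the projection $\Pi_l$ and the probabilities for $D_l$ depend only on $(W_j,\omega_j)_{j<l}$.

If $W$ had law $\mathsf P_\tau$, these objects would be independent of $W_l$. The conditional law of $W_l\Pi_l^\perp$ given $\mathcal F$ would then be the centered Gaussian law $\pi$ with covariance $(\tau^2/m)I$ on the space $\{V:V\Pi_l=0\}$. Adjoining independent seeds does not change relative entropy. So under $Q$ the chain rule gives
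$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_l\Pi_l^\perp\mid\mathcal F)\,\big\|\,\pi\big)\le3K .$$

Apply (F1) conditionally on $\mathcal F$. On an enlarged probability space we obtain a matrix $\Gamma$, with conditional law $\pi$ given $\mathcal F$, such that
$$E:=W_l\Pi_l^\perp-\Gamma\quad\text{satisfies}\quad\mathbb E\|E\|_F^2\le6K/m .$$
The construction does not use $\omega_l$, which stays independent of $(W,(\omega_j)_{j<l},\Gamma)$.

By the choice of $\Pi_l$, the matrix $\int t_lt_l^\top d\nu$ has spectral norm at most $\|u_l\|_\nu^2/r$. By Cauchy–Schwarz and (3),
$$\mathbb E\|Et_l\|_\nu\le r^{-1/2}\,\mathbb E\big[\|E\|_F\|u_l\|_\nu\big]\le2\sqrt{\frac{6K}{mr}} . \tag{5}$$

**Step 3: The output is nearly constant on each arc.** Fix a deterministic $A$ with $\|A\|_F=1$. Let $F$ map the preactivation of layer $l$ to the output, using the original matrices $W_{l+1},\dots,W_L,A$. This map is $\mathcal F$-measurable and 1-Lipschitz. Its $j$th coordinate is $|e_j^\top A|$-Lipschitz.

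Put $\hat t=|t_l|\,\tilde t_l/|\tilde t_l|$, or $\hat t=t_l$ if $\tilde t_l=0$. Then $|\hat t|=|t_l|$ and $|\hat t-\tilde t_l|=\Delta_l$. Define
$$\xi(\theta)=\cos\theta\;\Gamma t_l+\sin\theta\;G_l\hat t .$$
By (1),
$$W_l(\theta)u_l=W_l\Pi_lu_l+\xi(\theta)+\cos\theta\;Et_l+\sin\theta\,\big(W_ly_l+G_l(\tilde t_l-\hat t)\big).$$
Consequently, for every $x$,
$$\sup_\theta|F(W_l(\theta)u_l)-F(W_lu_l)|\le2|Et_l|+|y_l|+|G_l(\tilde t_l-\hat t)|+\Xi ,$$
where
$$\Xi=\sup_\theta\big|F(W_l\Pi_lu_l+\xi(\theta))-F(W_l\Pi_lu_l+\xi(0))\big| .$$

Condition on $\mathcal F$, $D_l$ and $x$. Then $F$ and $W_l\Pi_lu_l$ are fixed, while $\Gamma t_l$ and $G_l\hat t$ are independent $N(0,\tau^2|t_l|^2I/m)$ vectors. Lemma A.1 and (3) give $\|\Xi\|_2\le\pi/\sqrt m$. Also $\|G_l(\tilde t_l-\hat t)\|_2\le\|\Delta_l\|_2$.

Combining these bounds with (3), (5) and (2), we get
$$\begin{aligned}\mathbb E\sup_\theta\|F(W_l(\theta)u_l)-F(W_lu_l)\|_\nu&\le4\sqrt{\frac{6K}{mr}}+2\alpha+\frac\pi{\sqrt m}\\&\le15\sqrt{\frac K{mr}}+14\sqrt{\frac rk}\ \le\ \frac\epsilon{4L}.\end{aligned} \tag{6}$$

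**Step 4: From entropy to volume.** For fixed $W$, let $N_W(A)$ be the expected supremum of $\|f_{w(s)}-f_w\|_\nu$ over the $L$ arcs. These arcs do not depend on $A$, so $N_W$ is convex and homogeneous of degree one. Summing (6) over the layers shows that
$$\mathbb E_{W\sim Q}N_W(A)\le\epsilon/4 \tag{7}$$
for every unit $A$ and every $Q$ as in Step 2.

Let $\mathcal U_A=\{W\in\mathcal W_1:N_W(A)>\epsilon/4\}$. If $\mathsf P_\tau(\mathcal U_A)>e^{-3K}$, then $Q=\mathsf P_\tau(\cdot\mid\mathcal U_A)$ has relative entropy below $3K$ and contradicts (7). Thus $\mathsf P_\tau(\mathcal U_A)\le e^{-3K}$.

Let $\mathcal U$ be the union of the sets $\mathcal U_A$ over the net from (F3) in $\mathbb R^{q\times m}$. Since $K\ge qm$,
$$\mathsf P_\tau(\mathcal U)\le5^{qm}e^{-3K}\le e^{-K}.$$
For $W\in\mathcal W_1\setminus\mathcal U$, convexity gives $N_W(A)\le\epsilon\|A\|_F/2$ for every $A$.

**Step 5: The output layer.** For fixed $u$, the vector $AD_{L+1}u$ has mean $Au$ and total variance at most $\|A\|_F^2|u|^2/k$. By (3), step 2 of the algorithm adds an expected error of at most
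$$2\|A\|_F/\sqrt k\le\epsilon\|A\|_F/2 .$$
Step 3 of the algorithm adds none. This proves the bound in expectation. Some realization of the seeds then gives a path as in Definition 1.1. ∎

### B.2 Proof of Theorem 3.2

As before, assume $B=1$. Set
$$\eta=\frac\epsilon{12L},\qquad B'=1+3\eta,\qquad\tau'=\sqrt{\tau^2+\eta^2}\le B',\qquad K=m\Big(q+3+\frac{R^2}{\eta^2}\Big).$$
For $C_1$ large enough, Theorem 3.1 applies with $B',\tau',K$ and accuracy $\epsilon/3$. Let $\mathcal U$ be its exceptional set.

Let $Z\sim\mathsf P_1$, and put $\psi(V)=\mathbb P(V+\eta Z\in\mathcal U)$. Then $\mathbb E\psi(W^0)=\mathsf P_{\tau'}(\mathcal U)\le e^{-K}$. By Markov's inequality, $\psi(W^0)\le e^{m-K}$ with probability at least $1-e^{-m}$.

Fix such a $W^0$, and any $W\in\mathcal W_1$ with $\|W-W^0\|_F\le R$. The density of $W+\eta Z$ with respect to the law of $W^0+\eta Z$ has second moment $\exp(m\|W-W^0\|_F^2/\eta^2)$. Cauchy–Schwarz gives
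$$\psi(W)^2\le e^{mR^2/\eta^2}\psi(W^0)\le e^{-2m}.$$
By (F2), with probability at least $1-e^{-m}-Le^{-m/2}$ we have $\max_l\|Z_l\|\le3$ and $W+\eta Z\in\mathcal W_{B'}\setminus\mathcal U$. This probability is positive because $m\ge k\ge C_1L^4$.

For such a $Z$, move linearly from $W$ to $W+\eta Z$. Along this segment, the distance $d_l$ of the $l$th hidden vector from its original value satisfies
$$d_0=0,\qquad d_l\le(1+3\eta)d_{l-1}+3\eta|x| .$$
So the output changes by at most $(B'^L-1)\|A\|_F$ in $\|\cdot\|_\nu$. Then follow the path from Theorem 3.1. Since $B'^L\le e^{\epsilon/4}\le1+\epsilon/3$, the total error is at most
$$\big(B'^L-1+B'^L\epsilon/3\big)\|A\|_F\le\epsilon\|A\|_F .\qquad∎$$

### B.3 Proof of Theorem 4.2

We hide one bit behind a Hadamard transform, in the spirit of Forrelation [1], and encode the result in the variances of Gaussian inputs. Gaussian inputs are a standard source of lower bounds for linear sketches; see [8].

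Constants in this proof depend only on $\delta$. By adjusting them, we may assume that $d$ is a power of two. Let $U$ be a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$ and columns $U_j$.

**Step 1: The inputs.** Fix an integer $J\ge\max(3,2/\delta)$. For $S\in\{0,1\}$, let $\pi_S$ be the law of $N-J/2$, where $N\sim\mathrm{Bin}(J,1/2)$ is conditioned to have parity $S$. Since $\sum_i(-1)^i\binom Jii^a=0$ for $a<J$, the two laws have the same moments of every order below $J$. In particular, both are centered.

Draw $S$ uniformly, then $z\sim\pi_S^{\otimes d}$, and put $v=Uz$. For constants $\eta\in(0,1]$ and $T\in\mathbb N$ chosen below, set
$$X_{ia}=(2+\sin\eta v_i)\,g_{ia},\qquad i\le d,\ a\le T,$$
with independent standard normal $g_{ia}$. Let $\nu$ be the law of
$$x=\tfrac14\big(X/\sqrt{dT},\,1\big)\in\mathbb R^{dT+1}.$$
Then $\mathbb E|x|^2\le10/16$.

**Step 2: A network reads the bit.** Define
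$$\hat v_i=\frac1\eta\Big(\frac{\sqrt{2\pi}}T\sum_a(X_{ia})_+-2\Big),\qquad\hat z=U^\top\hat v .$$
Given $v$, the variable $\hat v_i$ has mean $\eta^{-1}\sin\eta v_i$ and variance at most $9\pi/(T\eta^2)$. Therefore
$$\mathbb E(\hat v_i-v_i)^2\le\frac{9\pi}{T\eta^2}+\frac{\eta^4\,\mathbb Ev_i^6}{36}.$$
Hoeffding's inequality gives $\mathbb Ev_i^6=O(J^6)$. Choose $\eta$ small, and then $T$ large, so that the right side is at most $1/400$.

Let $\chi$ be the piecewise linear function with $\chi(i-J/2)=(-1)^i$ for $i=0,\dots,J$, constant outside $[-J/2,J/2]$. It is 2-Lipschitz, and
$$\chi(s)=1+\sum_{i=0}^Jc_i(s+J/2-i)_+,\qquad|c_i|\le4 .$$
Put $\phi(x)=d^{-1}\sum_j\chi(\hat z_j)$. Since $\chi(z_j)=(-1)^S$ and $|\hat z-z|=|\hat v-v|$,
$$\big(\mathbb E|\phi(x)-(-1)^S|^2\big)^{1/2}\le1/10 . \tag{8}$$

The function $\phi$ is a ReLU network with two hidden layers. Its first matrix is $V_1=I$, so $h_1=x_+$. The second preactivation consists of the numbers $(\hat z_j+J/2-i)/\sqrt d$ and the constant $1$. Writing $h_{1,*}=1/4$ for the last coordinate of $h_1$, we have
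$$\frac{\hat v_i}{\sqrt d}=\frac4\eta\Big(\sqrt{\frac{2\pi}T}\sum_ah_{1,ia}-\frac{2h_{1,*}}{\sqrt d}\Big).$$
So the second preactivation is a linear function of $h_1$, with spectral norm bounded independently of $d$. The output weights are $c_i/\sqrt d$ and $1$, and their norm depends only on $J$.

After rescaling, there is a constant $\lambda\in(0,1]$ such that
$$\lambda\phi(x)=A\sigma(V_2\sigma(V_1x)),\qquad\|V_1\|,\|V_2\|\le1,\quad|A|=1 .$$
The hidden widths $m_1,m_2$ are $O(d)$.

**Step 3: Few linear forms cannot read the bit.** Let $1\le k\le d$. Any $k$ linear forms of $x$ are functions of $MX$, for some $k\times dT$ matrix $M$ with orthonormal rows. Given $v$, the vector $MX$ is centered Gaussian with covariance
$$\Sigma(v)=M\,\mathrm{diag}\big((2+\sin\eta v_i)^2\big)_{i,a}\,M^\top\succeq I .$$
For a measurable $\Psi:\mathbb R^k\to[-1,1]$, let $P(v)=\mathbb E[\Psi(MX)\mid v]$. The Gaussian formula defines $P(v)$ for all $v\in\mathbb R^d$.

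We claim that, for every real $v$ and every $j$, the function $\zeta\mapsto P(v+\zeta U_j)$ extends holomorphically to the disc
$$|\zeta|<\varrho:=\tfrac1{100}\sqrt{d/k},$$
and is bounded there by $2$.

The derivative of $s\mapsto(2+\sin\eta s)^2$ is at most $11$ in modulus on $|\operatorname{Im}s|\le1$. Hence, with $\Sigma=\Sigma(v)$,
$$\Sigma(v+\zeta U_j)=\Sigma^{1/2}(I+E)\Sigma^{1/2},\qquad\|E\|\le\frac{11|\zeta|}{\sqrt d}\le\frac{0.11}{\sqrt k}.$$
The complex symmetric matrix $H=(I+E)^{-1}-I$ is holomorphic in $\zeta$ and satisfies $\|H\|_F\le1/8$. For real $\zeta$ and $g\sim N(0,I_k)$,
$$P(v+\zeta U_j)=e^{\frac12\operatorname{tr}\log(I+H)}\;\mathbb E\big[\Psi(\Sigma^{1/2}g)\,e^{-g^\top Hg/2}\big].$$
The right side is holomorphic on the disc. Its modulus is at most
$$\exp\Big(\tfrac12\operatorname{Re}\operatorname{tr}\log(I+H)-\tfrac12\operatorname{tr}\log(I+\operatorname{Re}H)\Big)\le e^{\|H\|_F^2}\le2 .$$
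Here we used $|\operatorname{tr}\log(I+H)-\operatorname{tr}H|\le\|H\|_F^2$, and the same bound for $\operatorname{Re}H$. This proves the claim.

By Cauchy's estimates, the Taylor coefficient of order $a$ is at most $2\varrho^{-a}$ in modulus. If $J\le\varrho$, the terms of order at least $J$ sum to at most $4(J/(2\varrho))^J$ on $|\zeta|\le J/2$.

Now change the laws of $z_1,\dots,z_d$ from $\pi_0$ to $\pi_1$, one at a time. The terms of order below $J$ cancel at each change, so
$$\big|\mathbb E[\Psi(MX)\mid S=0]-\mathbb E[\Psi(MX)\mid S=1]\big|\le8d\,(50J)^J(k/d)^{J/2}. \tag{9}$$
Take $k=\lfloor cd^{1-\delta}\rfloor$ with $c$ small, and $d$ large enough that $k\ge1$. Since $\delta J\ge2$, we have $J\le\varrho$, and the right side of (9) is at most $1/2$.

Suppose that a function of $k$ linear forms were within $1/2$ of $\phi$ in $\|\cdot\|_\nu$. Clip it to $[-1,1]$ to obtain $\Psi(MX)$. By (8), $\mathbb E|\Psi(MX)-(-1)^S|\le0.6$. The left side of (9) would then be at least $0.8$, a contradiction. Hence
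$$\|\varphi-\lambda\phi\|_\nu>\lambda/2\quad\text{for every measurable function }\varphi\text{ of }k\text{ linear forms.} \tag{10}$$

**Step 4: Embedding in width $m$.** Pad $A$ with zeros, and pad $V_2$ with zero columns. Put $\kappa=\lambda/20$. Let $\mathcal H$ consist of those $W$ for which, for $l=1,2$:

- the block of the first $m_l$ rows of $W_l$ is within $\kappa$ of $V_l$ in spectral norm;
- the block of the remaining rows has spectral norm at most $3$.

Then $\|W_l\|^2\le(1+\kappa)^2+9\le16$, so $\mathcal H\subset\mathcal W_4$. Moreover,
$$|f_{(W,A)}(x)-\lambda\phi(x)|\le5\kappa|x|=\lambda|x|/4 .$$
A network of width $k$ is a function of $k$ linear forms. So (10) proves claim 1 with $\epsilon=\lambda/64$, since $B^L=16$.

For claim 2, let $G$ be the block of the first $m_l$ rows of $W_l$ under $\mathsf P_1$. Let $Q$ be the law of $V_l+(\kappa/3)G$. By (F2), the event $\mathcal E=\{\|\cdot-V_l\|\le\kappa\}$ has $Q(\mathcal E)\ge1/2$. Also
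$$\mathrm{KL}(Q\|\mathrm{Law}(G))\le m_lm\log(3/\kappa)+\tfrac m2\|V_l\|_F^2=O(dm).$$
Data processing gives
$$Q(\mathcal E)\log\frac1{\mathbb P(G\in\mathcal E)}\le\mathrm{KL}(Q\|\mathrm{Law}(G))+\log2 ,$$
so $\mathbb P(G\in\mathcal E)\ge e^{-O(dm)}$. Each of the two remaining blocks has norm at most $3$ with probability at least $1/2$. The four blocks are independent, which proves claim 2.

For claim 3, (F2) gives $\|W_1^0\|,\|W_2^0\|\le3$ with probability at least $1-2e^{-m/2}$. On this event, overwrite the first $m_l$ rows of $W_l^0$ with $V_l$. The result lies in $\mathcal H$, and its squared distance from $W^0$ is at most $16(m_1+m_2)=O(d)$. ∎
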